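# The Capacity of Group Cardinality Constrained Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many subjects a linear classifier can separate when it selects $r$ of $M$ regions, each measured at $T$ time points. We let $r\to\infty$ and $M/r\to\infty$, with $T$ arbitrary. For independent Gaussian features and labels given by fair coins, separation has a sharp threshold at the solution $N_0>2rT$ of

$$N_0\left[\log 2-h_2(rT/N_0)\right]=r\log(M/r),$$

where $h_2$ is the binary entropy. The VC dimension of these classifiers is $(1+o(1))N_0$. For Gaussian features and logistic labels driven by $o(r)$ regions, we also find the sharp threshold for the existence of the cardinality constrained maximum likelihood estimate. This carries the phase transitions of Cover and of Candès and Sur over to best subset selection of groups.

We then ask whether algorithms reach the capacity for Gaussian features and fair-coin labels. Simple online algorithms do when $T/\log(M/r)$ tends to zero or infinity. When this ratio has a finite positive limit, the separating patterns have an overlap gap. Every online algorithm, and every algorithm whose selection is stable under replacing subjects, then fails a constant factor below the capacity.

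## 1. Introduction

Classifiers of image sequences often have far more features than subjects. Zhang et al. (2017) counter the resulting overfitting with a group cardinality constraint: logistic regression may use only $r$ regions, each with its entire time series. Their convergence theory assumes an accumulation point of the iterates, while their experiments report many settings with perfect training accuracy. In such a setting the constrained problem has no minimizer, and the selected pattern might fit arbitrary labels equally well. In this article, we compute how many subjects are needed to rule this out.

Without selection, the answer is classical. A hyperplane with $d$ weights separates about $2d$ randomly labeled points (Cover, 1965), and Candès and Sur (2020) found the threshold for logistic labels. With selection of single features, the VC dimension has order $r\log(M/r)$ (see Abramovich and Grinshtein, 2019). The capacity at linear sparsity has been studied by the non-rigorous replica method (Bouten et al., 1990; Xu et al., 2025), and Xu et al. find the replica symmetric answer to be unstable. For groups, both the $rT$ fitted weights and the $\binom Mr$ overlapping patterns can matter at leading order.

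We derive a formula for their joint effect. The main step, Theorem A.3, is not specific to classification. For Gaussian features with $r=o(N)$ and $rT$ proportional to the number $N$ of subjects, it shows that overlapping patterns are, up to a small perturbation, as effective as independent ones at attaining any rotation invariant property.

We also show that the group length decides whether online algorithms reach the capacity on random labels. For short groups, streamwise selection (Zhou et al., 2006) with the probit loss does so. A related phenomenon is known for the squared loss in lossy compression (Venkataramanan et al., 2014). For $T$ proportional to $\log(M/r)$, we prove an overlap gap. Such gaps were established for sparse regression with binary coefficients by Gamarnik and Zadik (2022), and were used against stable and online algorithms by Gamarnik et al. (2023).

Section 2 presents the model and the capacity, Section 3 treats algorithms, and Section 4 discusses the limits of the results. Appendix A contains the formal statements and all proofs.

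## 2. Capacity of Sparse Group Logistic Regression

### 2.1. The Model

Subject $n\le N$ has a label $b_n\in\{-1,1\}$ and features $Z^n\in\mathbb R^{M\times T}$. The problem of Zhang et al. (2017) is

$$\min_{v,W}\ \frac1N\sum_{n=1}^N\log\left(1+e^{-b_n(v+\operatorname{Tr}(W^{\mathsf T}Z^n))}\right)\quad\text{s.t. $W$ has at most $r$ nonzero rows.}\tag{1}$$

The *block* $X_j\in\mathbb R^{N\times T}$ has as its $n$th row the $j$th row of $b_nZ^n$. A *pattern* $S$ is a set of regions, and $X_S$ is the concatenation of its blocks. The pattern *separates* if $X_Sw+vb>0$ coordinatewise for some $(v,w)$.

If a pattern of size $r$ separates, the infimum in Eq. (1) is zero and is not attained. If no such pattern yields a nonzero vector $X_Sw+vb\ge0$, the minimum is attained (Albert and Anderson, 1984).

Subjects are independent, and we use two assumptions.

- **(G)** The entries of $Z^n$ are independent standard normal variables.
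- **(L)** $\mathbb P(b_n=1\mid Z^n)=1/(1+e^{-\beta_0-\beta_1U_n})$, where $U_n=\operatorname{Tr}(W_0^{\mathsf T}Z^n)$. The numbers $\beta_0,\beta_1$ are fixed, $\|W_0\|_F=1$, and $W_0$ has $o(r)$ nonzero rows.

We speak of *chance labels* if $\beta_0=\beta_1=0$. Logarithms are natural. All limits are taken as

$$r\to\infty,\qquad L:=\log(M/r)\to\infty,\qquad T\ge1\text{ arbitrary}.$$

### 2.2. The Threshold for the Existence of a Solution

Let $G$ be standard normal with distribution function $\Phi$, and write $x_\pm=\max(\pm x,0)$. For $s>0$, define

$$\psi_s(x):=\mathbb E\exp\left(-\tfrac12(e^{2s}-1)(x+G)_-^2\right),\qquad \Lambda(s):=\min_{c\in\mathbb R^2}\mathbb E\left[-\log\psi_s\big(b_1(c_0+c_1U_1)\big)\right].$$

The *capacity* is

$$N^*:=r\,\inf_{s>0}\frac{L+sT}{\Lambda(s)}.\tag{2}$$

Assume (G) and (L), and fix $\varepsilon>0$. Theorem A.7 states that, with probability tending to one, Eq. (1) has a minimizer if $N\ge(1+\varepsilon)N^*$ and has none if $N\le(1-\varepsilon)N^*$.

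The two extremes of Eq. (2) involve

$$h:=\min_c\mathbb E\big(G+b_1(c_0+c_1U_1)\big)_-^2,\qquad \Lambda_\infty:=\min_c\mathbb E\left[-\log\Phi\big(b_1(c_0+c_1U_1)\big)\right].$$

If $T/L\to\infty$, then $N^*\sim rT/h$, the threshold of Candès and Sur. If $T/L\to0$, then $N^*\sim rL/\Lambda_\infty$, so the best probit risk governs the existence of the logistic estimate. Between these extremes, we construct a separating pattern in three steps.

**Step 1 - One pattern.** Conic integral geometry gives the exponentially small probability that a fixed pattern separates with a margin (Lemmas A.1 and A.2).

**Step 2 - All patterns.** Rotation invariance spreads the cost of this rare event over the regions. A second moment argument then yields a pattern that almost separates (Theorem A.3).

**Step 3 - Repair.** A few unused regions remove the remaining errors (Lemma A.4).

### 2.3. Chance Labels and the VC Dimension

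For chance labels, convexity and symmetry give $c=0$, so $\Lambda$ equals

$$\Lambda_0(s):=\log\frac{2}{1+e^{-s}}.$$

We denote the corresponding capacity by $N_0$. Optimizing Eq. (2) gives the equation in the abstract. For example, $T=L$ gives $N_0\approx5.08\,rT$. Adding the capacities of fitting alone and of selection alone would give only $2rT+rL/\log2\approx3.44\,rT$.

Theorem A.8 shows that the classifiers in Eq. (1) have VC dimension $(1+o(1))N_0$. Gaussian features are therefore asymptotically the easiest to shatter. With $(1+\varepsilon)N_0$ subjects, a perfect fit of chance labels is exponentially unlikely for *any* features, however correlated.

## 3. Testing Algorithms Against the Capacity

### 3.1. Setup

We assume (G) and chance labels. An algorithm *succeeds* if it returns a separating pattern of at most $r$ regions. We consider two classes of randomized algorithms, with no limit on computing time.

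**Online algorithms.** These see the labels and then inspect the regions in order. They must accept or reject each region before seeing the next.

**Stable algorithms.** These return exactly $r$ regions and have the following property for some $\delta_N\in(0,1]$ with $N\delta_N\to\infty$. Replace each subject by a fresh one independently with probability $\delta_N$, and keep the random seed. Then the two outputs satisfy $|S\triangle S'|/r\to0$ in probability. This formalizes reproducibility of a pattern across training sets that differ in few subjects.

Let $H(y):=-\sum_n\log\Phi(y_n)$ be the probit loss. The following online algorithm solves at most two convex problems in two variables per region.

> **Algorithm 1: Streamwise probit selection**
>
> Choose $\varepsilon\in(0,1)$ and a starting vector $y$, by default $0$. For each region $j$, let $x$ be the first column of $X_j$.
>
> 1. If $\operatorname{span}(y,x)$ contains a strictly positive vector, accept $j$ and stop.
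> 2. Otherwise, if it contains $y'$ with $H(y')\le H(y)-(1-\varepsilon/2)L$, accept $j$ and set $y\leftarrow y'$.
> 3. Otherwise, reject $j$.

### 3.2. Results

Each entry below holds with probability tending to one.

| Group length | Result | Source |
|---|---|---|
| $T/L\to0$ | Algorithm 1 succeeds for $N\le(1-\varepsilon)N_0$, for every fixed $\varepsilon$. | Theorem A.6 |
| $T/L\to\tau\in(0,\infty)$ | Every online or stable algorithm fails for $N\ge(1-\varepsilon_\tau)N_0$, for some $\varepsilon_\tau>0$. | Theorem A.11 |
| $T/L\to\infty$ | The first $r$ regions succeed for $N\le(1-\varepsilon)N_0$, for every fixed $\varepsilon$. | Cover (1965) |

In the middle case, there is thus a window in which separating patterns exist but neither class finds them. Near the capacity, each selected region must on average raise the log-probability of eventual separation by almost $L$. Lemmas A.9 and A.10 show that the first regions fall short of this, however they are chosen.

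## 4. Conclusion

We obtained the VC dimension of group cardinality constrained classifiers and, under (G) and (L), the threshold at which Eq. (1) has a solution. For Gaussian features and chance labels, online algorithms reach that threshold for short and for long groups, but not when $T/L$ has a finite positive limit.

The constant $\varepsilon_\tau$ is not explicit, and we do not identify the exact algorithmic threshold. The impossibility result covers online and stable algorithms, not all polynomial time algorithms. We do not claim that Algorithm 1 is stable. Disease patterns occupying a positive fraction of the $r$ regions are not covered.

## Appendix A

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for standard Gaussian measure, and $g$ for a standard Gaussian vector in $\mathbb R^N$. Unspecified positive constants may change from line to line, and $N$ is large. Besides Gaussian concentration, we use the following facts.

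A closed convex cone $K\subset\mathbb R^N$ defines a random integer $J_K$, where $\mathbb P(J_K=j)$ is its $(N-j)$th intrinsic volume. The Steiner formula says that $\operatorname{dist}^2(g,K)$ is distributed as $\chi^2_{J_K}$ (McCoy and Tropp, 2014). With $m:=e^{2s}-1$, this gives

$$\mathbb EJ_K=\mathbb E\operatorname{dist}^2(g,K),\qquad \mathbb Ee^{-sJ_K}=\mathbb Ee^{-m\operatorname{dist}^2(g,K)/2}.\tag{A.1}$$

Suppose that $K$ is not a subspace, and let $\mathcal L$ be a uniformly random subspace of dimension $d<N$. The Crofton formula and interlacing (Amelunxen et al., 2014) give

$$\mathbb P(J_K<d)\le\mathbb P(\mathcal L\cap K\ne\{0\})\le\mathbb P(J_K\le d)\le e^{sd}\,\mathbb Ee^{-sJ_K}.\tag{A.2}$$

For fixed $\eta>0$ and $d$ proportional to $N$, it follows that

$$\mathbb EJ_K\le(1-\eta)d\quad\Longrightarrow\quad\mathbb P(\mathcal L\cap K=\{0\})\le e^{-cN}.\tag{A.3}$$

Indeed, $\mathbb P(J_K\ge d)\le2\,\mathbb P(\operatorname{dist}^2(g,K)\ge(1-\eta/2)d)$, and the distance is 1-Lipschitz.

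By Sauer's lemma, the fraction of labelings of any $N$ points that a fixed pattern of size $r$ realizes is at most

$$2^{-N}\sum_{i\le rT+1}\binom Ni\le e^{s(rT+1)-N\Lambda_0(s)}.\tag{A.4}$$

A $B$-Lipschitz function on $SO(d)$, in the Frobenius metric, exceeds its mean by $u$ with probability at most $e^{-cdu^2/B^2}$ (Meckes, 2019). Finally, $\binom Mj\le e^{jL+r}$ for $j\le r$.

In Lemmas A.1 and A.2, we condition on the sequence $(b_n,U_n)$. For $\mu\in[0,1/2]$, put

$$v(c):=\big(b_n(c_0+c_1U_n)\big)_{n\le N},\qquad V:=\{v(c):c\in\mathbb R^2\},$$

$$C_\mu:=\{y:\min_n y_n\ge\mu|y|/\sqrt N\},\qquad K_\mu:=C_\mu+V.$$

Thus $C_0$ is the nonnegative orthant. Both lemmas also hold with $V=\{0\}$ and $\Lambda=\Lambda_0$, by fixing $c=0$ in the proofs.

### Lemma A.1

*On $(0,\infty)$, the function $\Lambda$ is positive, nondecreasing, concave and continuously differentiable. It satisfies $\Lambda\le\Lambda_0$, $\Lambda'(0+)=h$ and $\Lambda(\infty)=\Lambda_\infty$. Almost surely, for large $N$, we have $V\cap C_0=\{0\}$, the cone $K_\mu$ is closed and not a subspace, and for fixed $s$*

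$$-\tfrac1N\log\mathbb Ee^{-sJ_{K_\mu}}=\Lambda(s)+O(\mu)+o(1),\qquad \tfrac1N\mathbb EJ_{K_\mu}=h+O(\mu)+o(1).$$

**Proof.** The function $-\log\psi_s$ is positive and convex. It is analytic and grows quadratically at $-\infty$, hence is strictly convex. Both labels have positive probability given $U_1$. The objective defining $\Lambda$ is therefore coercive and has a unique minimizer.

The objective increases with $s$, so the minimizers are locally bounded, and Danskin's theorem gives continuous differentiability. Taking $c=0$ gives $\Lambda\le\Lambda_0$. Since $\psi_s\downarrow\Phi$ and sublevel sets are compact, $\Lambda(\infty)=\Lambda_\infty$.

By the law of large numbers, $|v(c)_+|$ and $|v(c)|$ are both of order $\sqrt N|c|$, uniformly in $c$. Hence $V\cap C_0=\{0\}$. It follows that $K_\mu$ is closed and contains $\mathbf 1$ but not $-\mathbf 1$.

Let $y+v(c)$, with $y\ge0$, be the projection of $g$ onto $K_0$. Then $|g|\ge|y+v(c)|\ge|v(c)_+|$, so $\sqrt N|c|$ and $|y|$ are $O(|g|)$. As $y+2\mu|y|\mathbf 1/\sqrt N\in C_\mu$,

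$$0\le\operatorname{dist}(g,K_\mu)-\operatorname{dist}(g,K_0)=O(\mu|g|).\tag{A.5}$$

We have $\operatorname{dist}(g,K_0)=\min_c|(g+v(c))_-|$. For fixed $c$,

$$\mathbb Ee^{-m|(g+v(c))_-|^2/2}=\prod_n\psi_s(v(c)_n).$$

The event $|g|>3\sqrt N$ has probability at most $e^{-2N}$, which is negligible because $\mathbb Ee^{-sJ_{K_0}}\ge2^{-N}$. Off this event, the minimizing $c$ lies in a fixed compact set, on which $|(g+v(c))_-|^2$ is $O(N)$-Lipschitz. A finite net and the law of large numbers give both limits for $\mu=0$. Eq. (A.5) extends them to $\mu>0$.

Now $\Lambda$ is concave as a limit of concave functions. Jensen's inequality gives $\Lambda(s)\le mh/2$. By concentration, $\operatorname{dist}^2(g,K_0)\ge(h-\eta)N$ except with probability $e^{-c_\eta N}$. Thus $\Lambda(s)\ge\min\{c_\eta,s(h-\eta)\}$, and $\Lambda'(0+)=h$. ∎

### Lemma A.2

*Let $d/N\to\kappa\in(0,0.6]$ and $a>\sup_{s>0}(\Lambda(s)-s\kappa)$. There is $\mu_0>0$ such that*

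$$\mathcal E:=\{X\in\mathbb R^{N\times d}:Xw+v\ge\mu_0\mathbf 1\text{ for some }|w|=1,\ v\in V\}$$

*satisfies $\gamma(\mathcal E)\ge e^{-aN}$ for large $N$.*

**Proof.** We may assume $a<1$, since $\Lambda\le\log2$. Take $s$ slightly larger than $\inf\{s>0:\Lambda'(s)<\kappa\}$, and put $\kappa_s=\Lambda'(s)$. For small $\eta>0$,

$$\kappa_s+\eta<\kappa,\qquad\Lambda(s)-s\kappa_s+(s+1)\eta<a.$$

Choose $0<u<\min(s,1)$ with $|\Lambda(s\pm u)-\Lambda(s)\mp u\kappa_s|\le u\eta/2$. Then choose $\mu>0$ so that the errors in Lemma A.1 at $s$ and $s\pm u$ are below $u\eta/8$.

Tilt the law of $J=J_{K_\mu}$ by $e^{-sJ}$. Under the tilted law, Chernoff's bound gives $|J/N-\kappa_s|\le\eta$ except with probability $2e^{-u\eta N/4}$. Undoing the tilt,

$$\mathbb P(J<d)\ge\tfrac12e^{s(\kappa_s-\eta)N}\,\mathbb Ee^{-sJ}\ge2e^{-aN}.$$

By Eq. (A.2), with at least this probability there are a unit vector $w$ and $v\in V$ with $y=Xw+v\in C_\mu$.

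It remains to bound $|y|$ from below. Except with probability $e^{-2N}$, we have $\|X\|_{\rm op}\le4\sqrt N$. An $(\alpha/4)$-net of the unit sphere has at most $(12/\alpha)^d$ points. Each satisfies $\operatorname{dist}(Xw,V)\le2\alpha\sqrt N$ with probability at most $(C\alpha)^{N-2}$. For small fixed $\alpha$, all unit vectors $w$ therefore satisfy $\operatorname{dist}(Xw,V)\ge\alpha\sqrt N$, except with probability $2e^{-2N}$. Take $\mu_0=\alpha\mu$. ∎

### Theorem A.3

*Let $X_1,\dots,X_M$ be independent standard Gaussian blocks, with $r=o(N)$, $d=rT$ and $d/N\to\kappa\in(0,1]$. Fix $a,\eta>0$ with $aN\le r\log\lfloor M/r\rfloor$. Let $\mathcal E\subset\mathbb R^{N\times d}$ be closed and invariant under right multiplication by $O(d)$, with $\gamma(\mathcal E)\ge e^{-aN}$. Then, for large $N$,*

$$\mathbb P\Big(\min_{|S|=r}\operatorname{dist}_F(X_S,\mathcal E)\le\eta\sqrt N\Big)\ge1-e^{-\eta^2N/32}.$$

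**Proof.** Put $B=4a/\eta$ and $\omega=\eta^2/64$. Let $Q$ have density

$$q(X)\propto\exp\big(-B\sqrt N\operatorname{dist}_F(X,\mathcal E)\big)$$

with respect to $\gamma$. Then $q\le e^{aN}$. Consequently, with $Q$-probability tending to one, $\operatorname{dist}_F(X,\mathcal E)\le\eta\sqrt N/2$ and $\|X\|_{\rm op}\le C\sqrt N$.

For $R\subset\{1,\dots,r\}$, let $q_R$ be the marginal density of the blocks in $R$. We claim that, with $Q$-probability tending to one,

$$\log q_R(X)\le\frac{|R|}{r}aN+\omega N\quad\text{for all }R.\tag{A.6}$$

Let $f_R(X)$ be the mean of $\log q_R(XO)$ over uniform $O\in O(d)$. Changing the sign of a column preserves $q_R$, so uniform $O\in SO(d)$ gives the same distribution. The function $\log q_R$ is $B\sqrt N$-Lipschitz. If $\|X\|_{\rm op}\le C\sqrt N$, then $\log q_R(XO)$ is $BCN$-Lipschitz in $O$. It therefore exceeds $f_R(X)+\omega N/2$ with probability at most $e^{-cN}$.

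Next, let $p$ be the $Q$-probability of the invariant set $\{f_R>|R|aN/r+\omega N/2\}$. If $p>0$, let $Q'$ be $Q$ conditioned on this set. The blocks are exchangeable under $Q'$. By convexity of relative entropy $D$, the successive terms in the chain rule for $D(Q'\|\gamma)$ are nondecreasing. This is the inequality of Han (1978), and it gives

$$\mathbb E_{Q'}f_R=\mathbb E_{Q'}\log q_R\le D(Q'_R\|\gamma)\le\frac{|R|}rD(Q'\|\gamma)\le\frac{|R|}r\Big(aN+\log\frac1p\Big).$$

The first inequality is $D(Q'_R\|Q_R)\ge0$. Hence $p\le e^{-\omega N/2}$. Invariance of $Q$ and a union bound over the $2^r=e^{o(N)}$ sets $R$ prove Eq. (A.6).

Let $\mathcal G$ be the set where Eq. (A.6) holds and $\operatorname{dist}_F(X,\mathcal E)\le\eta\sqrt N/2$. Form $r$ disjoint pools of $M_0=\lfloor M/r\rfloor$ regions. Let $\Xi$ be the average of $(q\mathbf 1_{\mathcal G})(X_S)$ over the patterns with one region from each pool. Then $\mathbb E\Xi=Q(\mathcal G)\ge1/2$.

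If $S$ and $S'$ agree exactly in the pools $R$, then

$$\mathbb E\big[(q\mathbf 1_{\mathcal G})(X_S)\,q(X_{S'})\big]=\mathbb E_Q[\mathbf 1_{\mathcal G}\,q_R]\le M_0^{|R|}e^{\omega N}.$$

Such pairs form a fraction at most $M_0^{-|R|}$ of all pairs. So $\mathbb E\Xi^2\le2^re^{\omega N}$, and $\mathbb P(\Xi>0)>e^{-2\omega N}$.

We finish by concentration, as in Frieze (1990). The minimum in the statement is a 1-Lipschitz function of the blocks. It is at most $\eta\sqrt N/2$ with probability above $e^{-2\omega N}$, so its median is at most $3\eta\sqrt N/4$. Concentration about the median gives the result. ∎

### Lemma A.4

*For $\mu>0$ and $\kappa'\in(0,1/4]$, there are $\eta,c>0$ with the following property. Let $y$ be fixed with $|(\mu\mathbf 1-y)_+|\le\eta\sqrt N$, and let $X'$ be an $N\times d'$ standard Gaussian matrix with $d'/N\to\kappa'$. Except with probability $e^{-cN}$, the span of $y$ and the columns of $X'$ contains a strictly positive vector.*

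**Proof.** Put $y'=y-\mu\mathbf 1/2$. If $y'\ge0$, we are done. Otherwise, the polyhedral cone $K=C_0-\mathbb R_+y'$ is not a subspace. For $u>0$,

$$\operatorname{dist}(g,K)\le|(g+uy')_-|\le|(g+u\mu\mathbf 1/2)_-|+u\eta\sqrt N.$$

Taking $u$ large and then $\eta$ small gives $\mathbb EJ_K\le d'/2$.

By Eq. (A.3), except with probability $e^{-cN}$, we have $X'w+u'y'\ge0$ for some $X'w\ne0$ and $u'\ge0$. By Eq. (A.2) for $C_0$, the case $u'=0$ is exponentially unlikely, since $\kappa'<1/2$. If $u'>0$, then $X'w+u'y>0$. ∎

### Lemma A.5

*Let $y\in\mathbb R^N$, $D>0$ and $\sigma=1+\sqrt{1+2D}$. With probability at least $\frac34e^{-D-2\sigma}$, the span of $y$ and $g$ contains a strictly positive vector or a vector $y'$ with $H(y')\le H(y)-D+2\sigma$.*

**Proof.** We have $\mathbb P(y+g>0)=e^{-H(y)}$, which settles the case $H(y)\le D$. Otherwise, define for $u\ge0$

$$\phi_u(g):=H(y)-H\big(\sqrt{1+u^2}\,y+ug\big).$$

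This function is concave in $g$. The identity $\mathbb E\Phi(x+uG)=\Phi(x/\sqrt{1+u^2})$ gives $\mathbb Ee^{\phi_u}=1$. By bounded convergence, $\mathbb E[\phi_ue^{\phi_u}]$ is continuous in $u$, vanishes at $0$, and tends to $H(y)$ as $u\to\infty$. Choose $u$ where it equals $D$. Write $\phi=\phi_u$ and $dQ=e^\phi d\gamma$.

By Ehrhard's (1983) inequality, $t\mapsto\Phi^{-1}(\gamma\{\phi\ge t\})$ is concave. Hence $\phi(g)$ has the law of $f(G)$ for a concave increasing $f$ (cf. Paouris and Valettas, 2018). Under $Q$, the variable $\phi$ thus has the law of $f(\xi)$, where $\xi$ has density $p(x)=e^{f(x)-x^2/2}/\sqrt{2\pi}$.

For this density, $\operatorname{Var}F(\xi)\le\mathbb EF'(\xi)^2$ (Brascamp and Lieb, 1976). In particular, $\operatorname{Var}\xi\le1$, so the entropy of $\xi$ is at most $\log\sqrt{2\pi e}$. From

$$f(\xi)=\log p(\xi)+\xi^2/2+\log\sqrt{2\pi}$$

we obtain $\mathbb E\xi^2\le1+2D$, and thus $\operatorname{Var}(\xi^2/2)\le1+2D$. Every log-concave density on the line satisfies $\operatorname{Var}\log p(\xi)\le1$ (Fradelizi et al., 2016). Therefore $\operatorname{Var}_Q\phi\le\sigma^2$.

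By Chebyshev's inequality, $Q(|\phi-D|\le2\sigma)\ge3/4$. This event has $\gamma$-probability at least $\frac34e^{-D-2\sigma}$. ∎

### Theorem A.6

*Fix $\varepsilon\in(0,1)$. Run Algorithm 1 on at least $M/2$ independent standard Gaussian blocks, from a fixed $y$ with $H(y)\le(1-\varepsilon+o(1))rL$. Except with probability $\exp(-re^{\varepsilon L/8}/16)$, it finds a strictly positive vector after accepting at most $(1-\varepsilon/3)r$ regions.*

*In particular, assume (G) and $N\le(1-\varepsilon)rL/\log2$. With probability tending to one, the algorithm then succeeds for all $2^N$ labelings.*

**Proof.** Since $H\ge0$, the number of accepted regions is at most

$$1+\frac{H(y)}{(1-\varepsilon/2)L}\le(1-\varepsilon/3)r.$$

Apply Lemma A.5 with $D=(1-\varepsilon/4)L$. Until the algorithm stops, each region is accepted with conditional probability at least $e^{-(1-\varepsilon/8)L}$. The failure probability is thus at most the probability that a binomial variable with mean at least $re^{\varepsilon L/8}/2$ is below $r$. Chernoff's bound gives the first claim.

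The second follows from $H(0)=N\log2$ and a union bound, since $re^{\varepsilon L/8}/N\to\infty$. ∎

### Theorem A.7

*Assume (G) and (L), and fix $\varepsilon\in(0,1)$. The following hold with probability tending to one.*

1. *If $N\ge(1+\varepsilon)N^*$, no pattern of size $r$ separates, and Eq. (1) has a minimizer.*
2. *If $N\le(1-\varepsilon)N^*$, some pattern of size $r$ separates, and Eq. (1) has no minimizer.*

**Proof.** Since $\Lambda(s)\le\min(s/2,\log2)$, we have $N^*\ge2rT$ and $N^*\asymp r(L+T)$. By monotonicity in $N$, we may take $\varepsilon\le1/5$ and $N\sim(1\pm\varepsilon)N^*$. Then $r=o(N)$.

Pass to a subsequence on which $rT/N\to\kappa$ and $rL/N\to\lambda$. The function

$$\Theta(\lambda,\kappa):=\inf_{s>0}\frac{\lambda+s\kappa}{\Lambda(s)}$$

is upper semicontinuous, monotone and homogeneous, hence continuous on the closed quadrant. So $\Theta(\lambda,\kappa)=1/(1\pm\varepsilon)$.

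Condition on $(b_n,U_n)$. The blocks of the *null* regions, those outside the support of $W_0$, are independent standard Gaussian matrices. The other regions and the intercept together span $V$ and $o(N)$ further independent Gaussian columns.

*Part 1.* Choose $s$ with $\lambda+s\kappa<\Lambda(s)$. For each pattern, a nonzero vector $X_Sw+vb\ge0$ forces a uniformly random subspace of dimension at most $rT+o(N)$ to meet $K_0$ nontrivially. By Eq. (A.2), Lemma A.1 and a union bound, this happens for some pattern with probability at most

$$\exp\big(N(\lambda+s\kappa-\Lambda(s))+o(N)\big)\to0.$$

*Part 2.* Now $\Lambda(s)\le(1-\varepsilon)(\lambda+s\kappa)$ for all $s$. We include the $o(r)$ regions of $W_0$, which makes $V$ available. Put $r_1=\lfloor(1-\varepsilon/2)r\rfloor$ and $\kappa_1=(1-\varepsilon/2)\kappa\le0.6$.

Suppose $\kappa=0$. Then $\Lambda_\infty\le(1-\varepsilon)\lambda$, so some $y\in V$ has $H(y)\le(1-\varepsilon+o(1))rL$. Apply Theorem A.6 to the null regions.

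Suppose $\lambda=0$. Then $h<\kappa_1$. By Lemma A.1 and Eq. (A.3), the span of $r_1$ fixed null blocks meets $K_\mu$ nontrivially for small $\mu>0$, except with probability $e^{-cN}$. This span almost surely meets $V$ only in $0$. We obtain a nonzero, hence strictly positive, vector of $C_\mu$.

Suppose $\kappa,\lambda>0$. Apply Lemma A.2 with $\kappa_1$ and $a=(1-3\varepsilon/4)\lambda$. Its set $\mathcal E$ is closed and invariant. Apply Theorem A.3 with $r_1$ in place of $r$ to $\lfloor M/2\rfloor$ null regions. For any fixed $\eta>0$, it yields $r_1$ regions and a vector $y=X_Sw+v$ with $|(\mu_0\mathbf 1-y)_+|\le\eta\sqrt N$. Lemma A.4, applied to $\lfloor\varepsilon r/4\rfloor$ unused null regions, completes the separation.

In each case, we use at most $r$ regions, and the conditional failure probability is at most $e^{-cN}$. The constant $c$ depends only on $\varepsilon,\kappa,\lambda,\beta_0,\beta_1$. ∎

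### Theorem A.8

*The classifiers $Z\mapsto\operatorname{sign}(v+\operatorname{Tr}(W^{\mathsf T}Z))$, where $W$ has at most $r$ nonzero rows, have VC dimension $(1+o(1))N_0$. For fixed $\varepsilon\in(0,1)$, they realize at most a fraction $e^{-cN_0}$ of the labelings of any $N\ge(1+\varepsilon)N_0$ points. They shatter $N\le(1-\varepsilon)N_0$ standard Gaussian points with probability tending to one.*

**Proof.** Pass to subsequences as in Theorem A.7. For the upper bound, sum Eq. (A.4) over all patterns, with $s$ chosen as in Part 1.

For the lower bound, fix a labeling. Its blocks are standard Gaussian, so the proof of Part 2 applies with $V=\{0\}$. Split the regions into $A$ pools of equal size, with $A$ fixed, and apply that proof within each pool. Replacing $M$ by $\lfloor M/A\rfloor$ changes neither $\kappa$ nor $\lambda$, and hence does not change $c$.

All pools fail with probability at most $e^{-AcN}$. Choose $A$ with $Ac>\log2$, and sum over the labelings. ∎

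For the remaining results, let $P_F$ be the orthogonal projection onto a subspace $F$. For $A\subset\{1,\dots,N\}$, let $P_A$ be the coordinate projection. We call a $k$-dimensional subspace $F$ *regular*, with parameters $(\eta,\rho,t)$, if

- **(R1)** $\operatorname{Tr}(P_FP_A)\le(|A|/N+\eta)k$ for all $A$;
- **(R2)** $|P_Af|^2\le\eta|f|^2$ for all $f\in F$ and $|A|\le\rho N$;
- **(R3)** $|P_F\mathbf 1|^2\le tk$.

### Lemma A.9

*Fix $s,\zeta>0$ and $t>1$, and put*

$$\kappa=\frac1{1+e^s},\qquad t_0=1+\frac{2(1-2\kappa)}{\pi\kappa},\qquad\ell(t)=\tfrac12\left[t(1-1/t_0)-\log t_0\right].$$

*There is $\eta>0$ such that, for each $\rho\in(0,\eta/4]$, some $\theta_0>0$ has the following property. For large $N$, every regular $F$ of dimension $k\le\theta_0N$ satisfies*

$$\mathbb Ee^{-sJ_{C_0+F}}\le2\exp\big(-N\Lambda_0(s)+k(s+\ell(t)+\zeta)\big).$$

**Proof.** Constants in $O(\cdot)$ depend only on $s$ and $t$, and $\theta_0$ is chosen last. Put $\Psi(x)=m|x_-|^2/2$ and $\Gamma=\log(\psi_s/\psi_s(0))$. Let $\nu_x$ be the law on the line with density proportional to $\exp(-my_-^2/2-(y-x)^2/2)$.

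The law $\nu_0$ is that of $|G|$ with probability $1-\kappa$ and of $-e^{-s}|G|$ with probability $\kappa$. Since $\Gamma(x)=-x^2/2+\log\int e^{xy}\,d\nu_0(y)$,

$$a_1:=\Gamma'(0)=\sqrt{\frac2\pi}\,\frac{1-2\kappa}{1-\kappa},\qquad a_2:=-\Gamma''(0)=\kappa(1-e^{-2s})+a_1^2.$$

Substitution gives

$$m\kappa/a_2=e^{2s}/t_0,\qquad a_1^2/a_2=1-1/t_0.\tag{A.7}$$

Given a small $\eta$, choose $\delta>0$ such that, for $|x|\le\delta$,

$$\Gamma(x)\le a_1x-(1-\eta)a_2x^2/2,\qquad\nu_x((-\infty,2\delta])\le\kappa+\eta/4.$$

Call a vector *crowded* if more than $(\kappa+\eta)N$ of its coordinates are at most $2\delta$.

*Replacing the minimum by an integral.* Let $x^*$ minimize $\Psi$ on $g+F$. It exists because $C_0+F$ is polyhedral. By Eq. (A.1), we must bound $\mathbb Ee^{-\Psi(x^*)}$. We claim that

$$e^{-\Psi(x^*)}\le\int_F\Big[\Big(\frac{m\kappa}{2\pi}\Big)^{k/2}e^{O(\eta k)}+2\Big(\frac m{2\pi}\Big)^{k/2}\mathbf 1\{g+f\text{ crowded}\}\Big]e^{-\Psi(g+f)}\,df.\tag{A.8}$$

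Let $A=\{n:x_n^*\le\delta\}$, and suppose first that $|A|\le(\kappa+2\eta)N$. The set $A'=\{n:(P_F)_{nn}>\sqrt{\theta_0}\}$ has at most $\sqrt{\theta_0}N$ elements. Let $\xi$ be centered Gaussian with covariance $P_F/(m\kappa)$. A coordinate outside $A$ contributes to $\Psi(x^*+\xi)$ only if $|\xi_n|>\delta$. By (R1), for small $\theta_0$,

$$\mathbb E_\xi\Psi(x^*+\xi)-\Psi(x^*)\le\frac m2\sum_{n\in A\cup A'}\mathbb E\xi_n^2+\frac m{2\delta^2}\sum_{n\notin A'}\mathbb E\xi_n^4\le\frac k2+O(\eta k).$$

Jensen's inequality gives

$$\log\int_Fe^{-\Psi(x^*+f)}\,df\ge\frac k2\log\frac{2\pi e}{m\kappa}-\mathbb E_\xi\Psi(x^*+\xi).$$

So the first term of Eq. (A.8) suffices.

Now suppose $|A|>(\kappa+2\eta)N$. For small $\theta_0$, every $x^*+f$ with $|f|^2\le2k/m$ is crowded. Optimality of $x^*$ gives $\Psi(x^*+f)\le\Psi(x^*)+m|f|^2/2$ for $f\in F$. The integral of $e^{-m|f|^2/2}$ over this ball is at least $\frac12(2\pi/m)^{k/2}$. So the second term suffices, and Eq. (A.8) holds.

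*Evaluating the integral.* We have

$$\mathbb Ee^{-\Psi(g+f)}=\exp\Big(-N\Lambda_0(s)+\sum_n\Gamma(f_n)\Big).$$

Put $\varrho=\delta\sqrt{\rho N}$ and $a_3=(1-\eta)^2a_2$. If $f\in F$ and $|f|\le\varrho$, at most $\rho N$ coordinates of $f$ exceed $\delta$ in absolute value. On these, we use the concavity bound $\Gamma(x)\le a_1x$. Then (R2) gives

$$\sum_n\Gamma(f_n)\le a_1\langle\mathbf 1,f\rangle-a_3|f|^2/2.\tag{A.9}$$

By (R3), the exponential of the right side has integral at most $(2\pi/a_3)^{k/2}e^{a_1^2tk/(2a_3)}$ over $F$. For the same $f$, the law of $g+f$ tilted by $e^{-\Psi}$ is $\prod_n\nu_{f_n}$. By Hoeffding's inequality, it gives crowded vectors probability at most $e^{-\eta^2N/2}$.

For $|f|=\varrho$ and small $\theta_0$, the right side of Eq. (A.9) is at most $-a_3\varrho^2/4$. By concavity, $\sum_n\Gamma(f_n)\le-a_3\varrho|f|/4$ whenever $|f|\ge\varrho$. The exponential of this bound has integral at most

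$$e^{-a_3\varrho^2/8}\big(16\sqrt k/(a_3\varrho)\big)^k\le e^{-cN}$$

over that region. Taking expectations in Eq. (A.8), we obtain

$$e^{N\Lambda_0(s)}\,\mathbb Ee^{-\Psi(x^*)}\le\Big(\frac{m\kappa}{a_2}\Big)^{k/2}\exp\Big(\frac{a_1^2tk}{2a_2}+O(\eta k)\Big)+e^{O(k)-cN},$$

where $c$ does not depend on $\theta_0$. By Eq. (A.7), the first term is $\exp(k(s+\ell(t)+O(\eta)))$. Choose $\eta$ and then $\theta_0$ small. ∎

### Lemma A.10

*Assume (G), chance labels and $T/L\to\tau\in(0,\infty)$. There are regularity parameters and constants $\theta\in(0,1/4)$ and $c_*>0$, all depending only on $\tau$, such that the following holds for every sufficiently small $\varepsilon>0$ and $|N/N_0-1|\le\varepsilon$. For patterns $R$ with $\theta r\le|R|\le2\theta r$, let $F_R$ be the span of $b$ and the columns of $X_R$.*

1. *All $F_R$ are regular, except with probability $e^{-cN}$.*
2. *Fix a regular $F_R$, and draw at most $M$ fresh blocks. The expected number of separating patterns of size $r$ consisting of $R$ and fresh regions is at most $e^{-c_*N}$.*
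3. *The expected number of all separating patterns of size $r$ is at most $e^{2\varepsilon N}$.*

**Proof.** Let $s$ minimize $(1/\tau+s)/\Lambda_0(s)$. Then

$$r(L+sT)=N_0\Lambda_0(s)+o(N),\tag{A.10}$$

so Eq. (A.4) gives Part 3.

Take $\kappa,t_0,\ell$ from Lemma A.9, and put $\Delta=1-2\kappa$. Optimality of $s$ and Pinsker's inequality give

$$\kappa/\tau=\log2-h_2(\kappa)\ge\Delta^2/2.$$

The line $\ell$ is the tangent at $t_0$ to the strictly convex function $\Upsilon(t)=(t-1-\log t)/2$. The inequality $u-\log(1+u)\le u^2/(2+u)$, for $u\ge0$, gives

$$\kappa\Upsilon(t_0)\le\frac{2\Delta^2/\pi^2}{1-\Delta+2\Delta/\pi}\le\frac{\Delta^2}\pi<\frac\kappa\tau.$$

Hence the solution $t_1>1$ of $\Upsilon(t_1)=1/\tau$ differs from $t_0$, and $\ell(t_1)<1/\tau$. This strict inequality is the source of the gap. Fix $t>t'>t_1$ and $\zeta>0$ with $\ell(t)+2\zeta<1/\tau$, and take $\eta$ from Lemma A.9.

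*Part 1.* Write $j=|R|$ and $k=jT+1$. There are at most $e^{k/\tau+o(N)}=e^{O(\theta)N}$ patterns of size $j$. Given $b$, we have $F_R=\mathbb Rb\oplus F'$, where $F'$ is a uniformly random $(k-1)$-dimensional subspace of $b^\perp$.

For (R1), the trace has mean $k|A|/N$ and is a $2\sqrt k$-Lipschitz function of the rotation defining $F'$. It exceeds its mean by $\eta k$ with probability at most $e^{-c\eta^2kN}$. This allows a union bound over all $A$ and $R$.

For (R2), a uniform unit vector $f\in b^\perp$ satisfies $|P_Af|\le\sqrt{2\rho}+\sqrt\eta/8$ except with probability $e^{-c\eta N}$. Apply this to a $\frac12$-net of the unit sphere of $F'$, which has at most $5^k$ points, and to all $A$ and $R$. There are at most $e^{h_2(\rho)N}$ sets $A$, and $|P_Ab|^2\le\rho|b|^2$. Choosing $\rho$ and then $\theta$ small gives (R2) and $k\le\theta_0N$.

For (R3), we have $|P_{F'}\mathbf 1|^2\le t'k$ except with probability $e^{-(k-1)\Upsilon(t')}$ (Dasgupta and Gupta, 2003). Since $\Upsilon(t')>1/\tau$, this also allows a union bound over $R$. Moreover, $|\langle b,\mathbf 1\rangle|\le\varepsilon N$ except with probability $2e^{-\varepsilon^2N/2}$. For small $\varepsilon$, it follows that $|P_{F_R}\mathbf 1|^2\le t'k+\varepsilon^2N\le tk$.

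*Part 2.* By Eq. (A.2), each completion separates with probability at most $e^{s(r-j)T}\,\mathbb Ee^{-sJ_{C_0+F_R}}$. This bound is trivially valid if $C_0+F_R=\mathbb R^N$. There are at most $e^{(r-j)L+r}$ completions. By Lemma A.9 and Eq. (A.10), the logarithm of the expected number is at most

$$(N_0-N)\Lambda_0(s)-k\big(1/\tau-\ell(t)-\zeta\big)+o(N)\le2\varepsilon N-\zeta\theta rT.$$

Since $rT\sim\kappa N_0$, we may take $c_*=\zeta\theta\kappa/2$ for small $\varepsilon$. ∎

### Theorem A.11

*Assume (G), chance labels and $T/L\to\tau\in(0,\infty)$. There are $\theta,\varepsilon_\tau>0$, depending only on $\tau$, such that the following hold for $N\ge(1-\varepsilon_\tau)N_0$.*

1. *With probability tending to one, no two separating patterns of size $r$ share between $\theta r$ and $2\theta r$ regions.*
2. *Every online algorithm has success probability tending to zero.*
3. *Every stable algorithm has success probability tending to zero.*

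**Proof.** Take $\theta$ and $c_*$ from Lemma A.10, and let $\varepsilon=\varepsilon_\tau<c_*/4$ be small. By Theorem A.8, we may assume $N\le(1+\varepsilon)N_0$.

*Part 1.* We prove a stronger statement. Let $\mathcal D'$ arise from a data set $\mathcal D$ by replacing a fixed, possibly empty, set of subjects. Count the pairs $(S,S')$ such that $S$ separates $\mathcal D$, $S'$ separates $\mathcal D'$, the set $R=S\cap S'$ has size in $[\theta r,2\theta r]$, and $F_R$ is regular in $\mathcal D'$.

Condition on both label vectors and on both versions of the blocks in $S$. The blocks of $\mathcal D'$ outside $S$ remain independent standard Gaussian matrices. By Parts 2 and 3 of Lemma A.10, the expected count is at most $e^{2\varepsilon N}2^re^{-c_*N}$. Together with Part 1 of that lemma, this excludes all overlaps in $[\theta r,2\theta r]$, except with probability $e^{-cN}$.

*Part 2.* A pattern $R$ with regular $F_R$ does not separate, since otherwise all its completions would. Except with probability $e^{-cN}$, a successful algorithm must therefore accept at least $\lceil\theta r\rceil$ regions, and the first $\lceil\theta r\rceil$ give a regular $F_R$. When the last of these is accepted, the unseen blocks are fresh. By Part 2 of Lemma A.10, they contain a separating completion with probability at most $e^{-c_*N}$. Smaller completions are covered too, since they can be padded with further fresh blocks.

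*Part 3.* We use the positivity argument of Huang and Sellke (2025). Suppose that the success probability is at least $p>0$ along a subsequence. Iterate the random replacement of subjects to obtain a stationary reversible chain $\mathcal D_0,\dots,\mathcal D_K$, where

$$K=2\lceil\log(2/\varepsilon)/\delta_N\rceil=o(N).$$

Let $S_i$ be the output on $\mathcal D_i$, with a common seed. Call a step *good* if the algorithm succeeds at both ends and $|S_i\triangle S_{i+1}|\le\theta r$.

The transition operator is positive semidefinite, so both ends succeed with probability at least $p^2$. By stability, a step is good with probability at least $p^2/2$. For a fixed seed, the transition operator restricted to good steps is a self-adjoint operator $\mathcal A$. As $K$ is even, the spectral theorem and Jensen's inequality give $\langle1,\mathcal A^K1\rangle\ge\langle1,\mathcal A1\rangle^K$. Averaging over the seed,

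$$\mathbb P(\text{all steps are good})\ge(p^2/2)^K=e^{-o(N)}.\tag{A.11}$$

Except with probability $e^{-cN}$, at least $(1-\varepsilon)N$ subjects of $\mathcal D_K$ have been replaced. Condition on such a replacement history. Apply Eq. (A.4) to $\mathcal D_0$ and to the fresh subjects of $\mathcal D_K$, with $s$ as in Eq. (A.10). The expected number of pairs that separate the two end points and share at least $\theta r$ regions is at most

$$\exp\big((2-\theta)rL+2srT-(2-\varepsilon)N\Lambda_0(s)+o(N)\big)\le e^{O(\varepsilon)N-\theta rL}.$$

For small $\varepsilon$, this is at most $e^{-cN}$.

Thus, outside an exponentially unlikely event, a path of good steps takes $|S_0\cap S_i|$ from $r$ to below $\theta r$ in increments of at most $\theta r$. Some overlap then lies in $[\theta r,2\theta r]$. By the proof of Part 1, this has probability at most $Ke^{-cN}$, which contradicts Eq. (A.11). ∎
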